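# Equicontinuity of Optimal Values for Inventory Control with Setup Costs and Bounded Orders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inventory problems with setup costs have discontinuous objective functions, but their finite-horizon and discounted values are continuous. This paper asks whether the continuity is uniform in the horizon and the discount factor. If orders are bounded by a capacity $L$, the answer is arithmetic. The discounted values are equicontinuous for all costs if and only if demand is not concentrated on a lattice $(L/q)\mathbb Z$ with $q$ an integer. For demand on such a lattice, nondegenerate holding costs, and large setup costs, the finite-horizon values are not equicontinuous either, and the average-cost optimality equation has no continuous solution bounded below. As an application, the optimal average cost is shown to be $1/2$-Hölder in the capacity and the demand distribution, and the exponent is sharp.

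**Keywords:** Berge's maximum theorem; feasible path; equicontinuity; inventory control; average cost

## 1. Introduction

This paper studies the value functions defined by $v_0=0$ and
$$
v_t(x)=\min_{0\le y\le L}\big\{K\mathbf 1_{\{y>0\}}+cy+\mathbb Eh(x+y-D)+\alpha\,\mathbb Ev_{t-1}(x+y-D)\big\},\qquad x\in\mathbb R. \tag{1}
$$
Here $x$ is the inventory level, $y$ the order, $D$ the demand, $h$ the holding and backorder cost, and $\alpha\in(0,1]$ the discount factor. Feinberg, Kasyanov, and Kraemer [3] proved that each $v_t$ is continuous despite the setup cost $K$. They used a form of Berge's maximum theorem built on the feasible paths of Tian and Zhou [12]: an order placed at one state can be imitated at nearby states without a new setup.

We ask whether the continuity survives as the horizon grows. It might not, because a full order cannot be enlarged. A system that starts slightly lower may have to either stay lower for a long time or pay for another setup. The question matters because equicontinuity is the standard route from discounted to average-cost optimality equations, and because it bears on the sensitivity of long-run costs to the data.

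For unlimited orders, Feinberg and Liang [5, Theorem 4.5] proved equicontinuity as $\alpha\uparrow1$, and continuity of the average-cost relative value function, with no arithmetic condition on demand; see also [6]. Their proof uses $(s,S)$ policies, which need not be optimal for bounded orders [1, 2, 10]. For bounded orders, Feinberg and Kraemer [4] proved continuity of each discounted value function, and Huh, Janakiraman, and Nagarajan [8] obtained average-cost optimal policies by letting $\alpha\uparrow1$. To our knowledge, equicontinuity has not been decided for bounded orders.

Section 2 fixes the notation. Section 3 extends feasible paths to many periods and derives the average-cost optimality equation without assuming equicontinuity. Section 4 proves the main result, Theorem 2, which characterizes equicontinuity. It follows from an explicit modulus of continuity (Theorem 3) and a lower bound on jumps (Theorem 4). For instance, for nonconstant integer-valued demand, the undiscounted functions $v_t$ are equicontinuous for all costs *if and only if $L$ is irrational*. Section 5 shows that the jump can equal $K$ and that, in the continuous case, the modulus can be arbitrarily poor. Section 6 shows that losing $\varepsilon$ units of capacity can cost order $\sqrt\varepsilon$ per period, and never more.

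Several tools come from earlier work. Lemma 2 is a uniform version of the $X$–$Y$ band of Chen and Lambrecht [2] and Chen [1]. Lemma 4 is motivated by the optimality of threshold policies for all-or-nothing ordering, due to Gallego and Toktay [7]. We also use the shortfall process of capacitated base-stock systems [11] and the uniform stationary distribution familiar from batch ordering [9].

## 2. Notation

We consider backorders and unlimited storage. The *costs* are a triple $(K,c,h)$, where $K>0$, $c\ge0$, and $h:\mathbb R\to[0,\infty)$ is convex and Lipschitz with constant $\Lambda$, with $h(0)=0$ and $h(z)\to\infty$ as $|z|\to\infty$. The demands $D,D_1,D_2,\dots$ are nonnegative and i.i.d. with law $P$. Throughout,
$$0<\mu:=\mathbb ED<L<\infty,\qquad \mathbb ED^3<\infty .$$
Thus $(L,P)$ belongs, for some $\eta>0$, to the class $\mathcal P_\eta$ defined by $\eta\le\mu\le L-\eta$, $L\le1/\eta$, and $\mathbb ED^3\le1/\eta$. In Sections 2 and 3, constants depend only on the costs and $\eta$.

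Put $H(z)=\mathbb Eh(z-D)$ and $u(x,y)=K\mathbf 1_{\{y>0\}}+cy+H(x+y)$. A policy chooses nonanticipating orders $y_n\in[0,L]$, and we write $Y_n=X_n+y_n$ and $X_{n+1}=Y_n-D_{n+1}$. Let $v_{t,\alpha}(x)$ be the minimum of $\mathbb E\sum_{n<t}\alpha^nu(X_n,y_n)$ given $X_0=x$. We allow $t=\infty$ if $\alpha<1$, with $\infty-n=\infty$. These functions satisfy (1), and optimal Markov policies exist [3, 4].

The *effective horizon* is $T_t=\sum_{n<t}\alpha^n$. Using the same orders from two initial states shows that $v_{t,\alpha}$ is $\Lambda T_t$-Lipschitz.

Let $S_n=D_1+\dots+D_n$. The Marcinkiewicz–Zygmund inequality gives $\mathbb E|S_n-n\mu|^3\le Cn^{3/2}$. By Markov's inequality,
$$
\sum_{n\ge1}\mathbb P(S_n<x)\le C(1+|x|),\qquad
\sum_{n\ge1}\mathbb P(S_n>x+nL)\le\begin{cases}C(1+|x|),&x<0,\\ C(1+x)^{-1/2},&x\ge0.\end{cases} \tag{2}
$$

Let $Q_0=0$ and $Q_{n+1}=(Q_n+D_{n+1}-L)^+$. This sequence is stochastically increasing. For $a\ge0$, Taylor's formula gives $((a+\xi)^+)^3\le a^3+3a^2\xi+3a\xi^2+|\xi|^3$. Taking $a=Q_n$ and $\xi=D_{n+1}-L$ yields $3\eta\,\mathbb EQ_n^2\le C(1+\mathbb EQ_n)$, so $\mathbb EQ_n^2\le C$. Let $Q$ have the limiting law and be independent of $D$. Then $\mathbb EQ^2\le C$, and $(Q+D-L)^+$ is distributed as $Q$.

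**Definition 1 (Commensurability).** A random variable is *commensurable* with $L$ if, for some integer $q\ge1$, it belongs almost surely to $(L/q)\mathbb Z$. Otherwise it is *incommensurable* with $L$.

## 3. Feasible paths and average costs

### 3.1. Feasible paths over many periods

Fix a policy with post-order levels $Y_n$. A second system, facing the same demands, can follow it in two ways.

* *From above:* $Y_n'=\max(X_n',Y_n)$. Then $y_n'\le y_n$, and no order is placed as long as $Y_n'>Y_n$.
* *From below:* $Y_n'=\min(X_n'+L,Y_n)$. Then $y_n'\ge y_n$, and all orders are full as long as $Y_n'<Y_n$. If the initial gap is at most $L$, there is at most one additional setup, because a period with $y_n=0$ closes the gap.

In both cases the gap $|Y_n'-Y_n|$ is nonincreasing.

**Lemma 1.** *For every $v=v_{t,\alpha}$ and $x<x'\le x+L$,*
$$-K-C(1+|x|)(x'-x)\le v(x')-v(x)\le C(1+|x|)(x'-x). \tag{3}$$
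*Hence $|v(x)-v(0)|\le C(1+x^2)$, and the total variation of $v$ on each bounded interval is bounded uniformly in $(t,\alpha)$.*

*Proof.* Starting at $x'$, follow from above an optimal policy for $x$. Ordering costs do not increase. The cost $h$ increases only when the gap and the follower's inventory are both positive. Thus
$$v(x')-v(x)\le\Lambda(x'-x)\sum_{n\ge1}\mathbb P(S_n<x').$$
Starting at $x$, follow from below an optimal policy for $x'$. Now $h$ increases only when the gap is positive and the follower's inventory is negative. Thus
$$v(x)-v(x')\le K+(x'-x)\Big(c+\Lambda\sum_{n\ge1}\mathbb P(S_n>x+nL)\Big).$$
Together with (2), these inequalities give (3). Finally, (3) bounds both the positive variation and the net change of $v$ on an interval, and therefore its total variation. ∎

**Lemma 2 (cf. [1, 2]).** *There are constants $R,T_0>0$ such that, for all $t\ge1$ and $\alpha$:*

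1. *if $x\ge R$, the only minimizer in (1) is $y=0$;*
2. *if $x\le-R$ and $T_t>T_0$, the only minimizer is $y=L$.*

*Proof.* 1. Suppose a policy starts with an order $y>0$. Skip this order and then follow the policy from below. Discounted ordering costs do not increase. By (2), for $x\ge L$ the remaining costs increase by at most
$$-yH'_+(x)+Cy(1+x-L)^{-1/2}.$$
Since $H'_+(x)\ge h'_+(x/2)\mathbb P(D\le x/2)-\Lambda\mathbb P(D>x/2)$, this is negative for large $x$.

2. Choose $\beta>0$ and $R$ with $h'_+\le-\beta$ on $(-\infty,L-R]$. Suppose $x\le-R$ and $y_0<L$. Order $L$ instead and then follow from above. Let $a_n=Y_n'-Y_n$, $a_{-1}=0$, and $A=\mathbb E\sum_{n<t}\alpha^na_n>0$. The expected cost $h$ decreases by at least $\beta A$.

If $b_0\ge b_1\ge\dots\ge0$ and $b_{-1}=0$, summation by parts gives
$$\sum_{n<t}\alpha^n(b_n-b_{n-1})=(1-\alpha)\sum_{n<t}\alpha^nb_n+\alpha^tb_{t-1}\le\frac1{T_t}\sum_{n<t}\alpha^nb_n, \tag{4}$$
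where $\alpha^tb_{t-1}$ is omitted if $t=\infty$.

We have $y_n'-y_n=a_n-a_{n-1}$. With $b_n=\mathbf 1_{\{a_n=L\}}\le a_n/L$, we also have $\mathbf 1_{\{y_n'>0\}}-\mathbf 1_{\{y_n>0\}}\le b_n-b_{n-1}$, because a gap of $L$ cancels the next order entirely. By (4), ordering costs increase by at most $(c+K/L)A/T_t$. Take $T_0=(c+K/L)/\beta$. ∎

Call a policy *banded* if, for some $R'\ge0$, it orders $L$ below $-R'$ and nothing above $R'$.

**Lemma 3.** *Under a banded policy started at $x$,*
$$\min(x,-R')-L-Q_n\le X_n\le\max(x,R'+L).$$
*In particular, $\mathbb EX_n^2\le C(1+R'^2+x^2)$.*

*Proof.* The upper bound is clear. Prove the lower bound by induction. If $X_n\ge-R'$, use $Q_{n+1}\ge D_{n+1}-L$. Otherwise the order is full, and we use $Q_{n+1}\ge Q_n+D_{n+1}-L$. ∎

### 3.2. The optimality equation

**Theorem 1 (Average-cost optimality equation).** *The optimal long-run average cost $g$ does not depend on the initial state, and*
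$$-C\le v_{t,1}(x)-tg\le C(1+x^2). \tag{5}$$
*Every sequence $\alpha_k\uparrow1$ has a subsequence along which $v_{\infty,\alpha_k}-v_{\infty,\alpha_k}(0)$ converges pointwise. The right-continuous version $w$ of the limit is lower semicontinuous, satisfies $-C\le w(x)\le C(1+x^2)$, and solves*
$$g+w(x)=\min_{0\le y\le L}\{u(x,y)+\mathbb Ew(x+y-D)\}. \tag{6}$$
*A banded stationary policy attains the minimum and is average-cost optimal.*

*Proof.* Put $w_\alpha=v_{\infty,\alpha}-v_{\infty,\alpha}(0)$ and $g_\alpha=(1-\alpha)v_{\infty,\alpha}(0)$. Equation (1) becomes
$$g_\alpha+w_\alpha(x)+cx=\min\Big\{G_\alpha(x),\,K+\inf_{[x,x+L]}G_\alpha\Big\}, \tag{7}$$
where $G_\alpha(z)=cz+H(z)+\alpha\mathbb Ew_\alpha(z-D)$. Setting $x=0$ gives $0\le g_\alpha\le C$. At a global minimizer $x$ of $v_{\infty,\alpha}$, equation (1) gives $\min_yu(x,y)\le g_\alpha$, so $|x|\le C$. Hence $w_\alpha\ge-C$.

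By (3), subtracting one fixed smooth function makes every $w_\alpha$ nonincreasing. Helly's theorem gives a subsequence with $w_\alpha\to\bar w$ pointwise and $g_\alpha\to g$. By dominated convergence, $G_\alpha$ converges pointwise to a function $\bar G$.

On $[x,x+L]$ these functions satisfy a common bound $G(z')-G(z)\le C'(z'-z)$ for $z<z'$. Their infima are therefore uniformly approximated by minima over a finite grid containing $x+L$. Thus (7) passes to the limit.

Apply the same argument to $\bar G(\cdot+1/k)$ as $k\to\infty$. This gives (6) for $w(x)=\bar w(x+)$, with an infimum. Since $w$ is right-continuous and has no upward jumps, it is lower semicontinuous. The infimum is therefore attained by a Borel selector. The equalities supplied by Lemma 2 survive both limits for $|x|>R$, so the selector can be chosen banded.

Iterating (6) gives
$$tg+w(x)\le\mathbb E\sum_{n<t}u(X_n,y_n)+\mathbb Ew(X_t)$$
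for every policy, with equality for the selector. An optimal $t$-period policy is banded except in at most $T_0$ final periods, so it satisfies $\mathbb EX_t^2\le C(1+x^2)$. It follows that $|v_{t,1}(x)-tg|\le C(1+x^2)$, that $g$ is the optimal average cost, and that the selector attains it.

Finally, let $m_t=\inf_x(v_{t,1}(x)-tg)$. Outside a bounded interval, $\min_yu(x,y)\ge g$. Hence $m_t\ge\min(-C,m_{t-1})$, which proves the lower bound in (5). ∎

## 4. Equicontinuity of values

The main result is the following theorem. Section 4.1 proves its positive statements. Section 4.2 rewrites the costs in terms of inventory modulo $L$, and Section 4.3 uses this form to prove the negative statements.

**Theorem 2 (Characterization of equicontinuity).** *For given $(L,P)$, the following statements are equivalent:*

1. *$D$ is incommensurable with $L$;*
2. *for all costs, the family $\{v_{\infty,\alpha}:\alpha<1\}$ is equicontinuous;*
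3. *for all costs, equation (6) has a continuous solution bounded below.*

*Moreover, if $D_1-D_2$ is incommensurable with $L$, the whole family $\{v_{t,\alpha}\}$ is equicontinuous for all costs. If $D$ is commensurable with $L$, there are costs for which $\{v_{t,1}:t\ge0\}$ is not equicontinuous.*

The proof is completed at the end of the section.

### 4.1. A modulus of continuity

Let $P_n$ be the law of $S_n$ on the circle $\mathbb R/L\mathbb Z$. For a measure $\nu$ on this circle, let $\nu^*(\delta)$ be the supremum of the masses of arcs of length $\delta$.

**Theorem 3 (Modulus of continuity).** *Fix the model and $b>0$. There is a constant $C_b$ with the following property. Let $n\ge1$, and let $\nu\le P_n$ be a measure of mass at least $1/2$. Then, for all $(t,\alpha)$,*
$$|v_{t,\alpha}(x')-v_{t,\alpha}(x)|\le C_b\big(n\delta+\nu^*(\delta)\big) \tag{8}$$
*whenever $x,x'\in[-b,b]$ and $|x'-x|\le\delta\le\min(1,L)$. For $t=\infty$, the condition $\nu\le P_n$ may be replaced with $\nu\le(P_1+\dots+P_n)/n$.*

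The idea is that a steep drop of the value is inherited only through empty or full orders. Such orders do not change inventory modulo $L$. If demand spreads around the circle, one drop forces many others, which contradicts bounded variation.

*Proof.* We may assume $b\ge R+L$ and $\delta>0$. Fix $\alpha$ and put
$$d_j(x)=\max_{x\le x'\le x+\delta}\big(v_{j,\alpha}(x)-v_{j,\alpha}(x')\big)\in[0,\Lambda T_j\delta].$$
By (3), it suffices to bound $d_t$.

*Step 1: one period.* Let $j\ge1$, let $x'$ attain the maximum, and let $y'$ be optimal at $x'$. Put $y=L\mathbf 1_{\{y'>0\}}$. We claim that
$$d_j(x)\le(c+\Lambda)\delta+\mathbb Ed_{j-1}(x+y-D). \tag{9}$$
If $y'>0$ and $x'+y'\le x+L$, ordering from $x$ up to $x'+y'$ gives $d_j(x)\le c\delta$. In the remaining cases, order $y$ at $x$. The setup costs agree, $y-y'\le\delta$, and $x'+y'\in[x+y,x+y+\delta]$. This proves (9).

By Lemma 2, $y=0$ if $x\ge R$, and $y=L$ if $x<-R-1$ and $T_j>T_0$. Since the $d_j$ are continuous, an order $y\in\{0,L\}$ satisfying (9) and these two rules can be chosen measurably.

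*Step 2: a maximum principle.* Put $\lambda=(c+\Lambda+1)/(L-\mu)$ and
$$\Delta=\sup_{j,\ x\le b}\big[d_j(x)-\lambda\delta(b-x)\big].$$
Here $j$ ranges over $0,\dots,t$ if $t<\infty$, and $j=\infty$ otherwise. Then $0\le\Delta<\infty$. We bound the bracket in three cases.

(a) Suppose $j\le n$ or $T_{j-n}\le T_0$. Then $T_j\le n+T_0$, so the bracket is at most $Cn\delta$.

(b) Suppose (a) fails and $x<-R-1$. Then (9) holds with $y=L$, and the bracket is at most $\Delta+(c+\Lambda)\delta-\lambda(L-\mu)\delta=\Delta-\delta$.

(c) Suppose (a) fails and $-R-1\le x\le b$. Iterating (9) gives
$$d_j(x)\le(c+\Lambda)n\delta+\mathbb Ed_{j-n}(X_n),$$
where $X_n\equiv x-S_n\pmod L$. As in Lemma 3, $-R-1-L-Q_n\le X_n\le b$. Choose $b'$, independently of $j,n,x$, with $\mathbb P(X_n<-b')\le1/4$. Put
$$\chi=\frac{d\nu}{dP_n}(S_n)\,\mathbf 1_{\{X_n\ge-b'\}}.$$
Then $0\le\chi\le1$ and $\mathbb E\chi\ge1/4$.

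Cover $[-b',b]$ by consecutive intervals $[a,a+\delta]$. On each of them, $d_{j-n}$ is at most the variation of $v_{j-n,\alpha}$ on $[a,a+2\delta]$. Also, $\mathbb E[\chi;\,X_n\in[a,a+\delta]]\le\nu^*(\delta)$. Summing over the intervals and using Lemma 1,
$$\mathbb E[\chi\,d_{j-n}(X_n)]\le C\nu^*(\delta).$$
The definition of $\Delta$ gives
$$\mathbb E[(1-\chi)d_{j-n}(X_n)]\le\tfrac34\Delta+\lambda\delta\,\mathbb E(b-X_n)\le\tfrac34\Delta+C\delta .$$

Combining the three cases,
$$\Delta\le\max\big\{\Delta-\delta,\ \tfrac34\Delta+C(n\delta+\nu^*(\delta))\big\}.$$
Hence $\Delta\le4C(n\delta+\nu^*(\delta))$, and (8) follows.

If $t=\infty$, the same function $d_\infty$ appears at every step. In case (c), we can then iterate an independent number of times, uniformly distributed on $\{1,\dots,n\}$. This replaces $P_n$ with $(P_1+\dots+P_n)/n$. ∎

**Corollary 1.** *The following statements hold for all costs.*

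1. *If $D$ is incommensurable with $L$, then $\{v_{\infty,\alpha}\}$ is equicontinuous, and the function $w$ in Theorem 1 is continuous.*
2. *If $D_1-D_2$ is incommensurable with $L$, then $\{v_{t,\alpha}\}$ is equicontinuous.*
3. *If some $P_m$ has a nonzero absolutely continuous part, the functions $v_{t,\alpha}$ have a common Lipschitz constant on each bounded interval.*

*Proof.* Let $\widehat P(k)=\mathbb E\exp(2\pi ikD/L)$. In case 1, $\widehat P(k)\ne1$ for all integers $k\ne0$, so $(P_1+\dots+P_n)/n$ converges weakly to the uniform law. In case 2, $|\widehat P(k)|<1$ for $k\ne0$, so $P_n$ itself converges. This convergence is uniform over arcs. In (8), choose first $n$ large and then $\delta$ small.

In case 3, the singular mass of $P_{km}$ tends to zero. Hence some $P_n$ dominates a measure $\nu$ with bounded density and mass at least $1/2$. For this measure, $\nu^*(\delta)\le C\delta$. ∎

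### 4.2. Reduction of costs modulo the capacity

The function $z\mapsto\mathbb EH(z-Q)$ is convex and coercive. Fix $s$ such that
$$\mathbb EH(s-Q)=\mathbb EH(s+L-Q). \tag{10}$$
The *threshold policy* orders $L\mathbf 1_{\{x<s\}}$ at state $x$.

**Lemma 4.** *There are a locally Lipschitz function $\Gamma$ and an $L$-periodic Lipschitz function $f$, both independent of $K$ and $c$, with the following properties. Here $e(x)=\min_{[x,x+L]}\Gamma$.*

1. *$\Gamma$ is nonincreasing on $(-\infty,s]$, zero on $[s,s+L]$, and nondecreasing on $[s+L,\infty)$. In particular, $e(x)=\Gamma(x+L\mathbf 1_{\{x<s\}})$.*
2. *$|\Gamma(x+L)-\Gamma(x)|\le C(1+|x|)$.*
3. *$H(z)+\mathbb Ee(z-D)=\Gamma(z)+f(z)$.*

*Proof.* The function $\Psi(z)=H(z+L)-H(z)$ is bounded, nondecreasing, and Lipschitz. Let $M(z)=\min(\max(z,s),z+L)$, and define $Z_0^x=x$ and $Z_{n+1}^x=M(Z_n^x-D_{n+1})$. Each $Z_n^x$ is nondecreasing and $1$-Lipschitz in $x$, and $Z_n^s=s-Q_n$.

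All chains started in $[s-\rho,s+\rho]$ coalesce in expected time at most $C(1+\rho)$. Indeed, let $N$ be the first $n$ with $S_n\ge\rho$. From time $N$ on, all the chains are at most $s$. At time $N$ the lowest is at least $s-\rho-S_N$. It then moves with increments $L-D_n$ until it reaches $s$, at which time all the chains agree. The bound follows from (2) and Wald's identity.

Consequently,
$$\gamma(x)=\sum_{n\ge0}\mathbb E[\Psi(Z_n^x)-\Psi(Z_n^s)]$$
is nondecreasing, with $\gamma(s)=0$. On $[s-\rho,s+\rho]$, both its absolute value and its Lipschitz constant are at most $C(1+\rho)$. By (10), $\mathbb E\Psi(Z_n^s)\to0$. Conditioning the partial sums on $D_1$ and passing to the limit gives
$$\gamma(x)=\Psi(x)+\mathbb E\gamma(M(x-D)). \tag{11}$$

Define $\Gamma$ by the locally finite sums
$$\Gamma(x)=\sum_{k\ge1}\gamma(x-kL)^++\sum_{k\ge0}\gamma(x+kL)^-.$$
Statement 1 holds, and $\Gamma(x+L)-\Gamma(x)=\gamma(x)$ gives statement 2. Since $e=\Gamma-\gamma^-$,
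$$e(x+L)-e(x)=\gamma(x)^+-\gamma(x+L)^-=\gamma(M(x)).$$
Define $f$ by statement 3. Then (11) says that $f(z+L)=f(z)$. The Lipschitz constants of $\Gamma$ and $e$ on $[-\rho,\rho]$ are $O(1+\rho^2)$, and $\mathbb ED^2<\infty$. Hence $f$ is Lipschitz. ∎

Let $\sigma(y)=(L-y)\mathbf 1_{\{y>0\}}$ be the capacity left unused by an order, and put $\kappa=K/L$.

**Lemma 5.** *Let $p$ be continuous and $L$-periodic, with $p(z')-p(z)\le\kappa_0(z'-z)$ for $z<z'$, where $\kappa_0\le\kappa$. Suppose that, for some constant $m$,*
$$\varphi(z):=f(z)+\mathbb Ep(z-D)-p(z)-m\ge0.$$
*Put $W(x)=e(x)+p(x)-(\kappa+c)x$ and $g_0=m+(\kappa+c)\mu$. Then*
$$r(x,y):=u(x,y)+\mathbb EW(x+y-D)-W(x)-g_0\ \ge\ (\kappa-\kappa_0)\sigma(y)+\varphi(x+y), \tag{12}$$
*with equality for the threshold order. If the threshold policy has $\varphi(Y_n)=0$ for all $n$ from some initial state, then $g=g_0$.*

*Proof.* Put $z=x+y$. Since $K\mathbf 1_{\{y>0\}}=\kappa y+\kappa\sigma(y)$, Lemma 4 gives
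$$r(x,y)=\kappa\sigma(y)+[\Gamma(z)-e(x)]+[p(z)-p(x)]+\varphi(z).$$
The first bracket is nonnegative. The second is at least $-\kappa_0\sigma(y)$, because $p(x)=p(z+\sigma(y))$. For the threshold order, both brackets and $\sigma(y)$ vanish. This proves (12).

Now sum $r$ along the optimal policy of Theorem 1 and along the threshold policy. Both policies are banded and $|W(x)|\le C(1+x^2)$, so $\mathbb EW(X_t)$ stays bounded. The first sum gives $g\ge g_0$, and the second gives $g\le g_0$. ∎

### 4.3. Jumps for commensurable demand

Suppose $D$ is commensurable with $L$. Let $q$ be the least integer in Definition 1, and put $\ell=L/q$. Let $U$ be uniform on $\{0,\dots,q-1\}$ and independent of $(Q,D)$. Call $h$ *nondegenerate* if the convex function
$$F(z)=\mathbb EH(z+\ell U-Q)$$
has a unique minimizer, which we denote by $\theta$.

Every strictly convex $h$ is nondegenerate. So is the linear cost $h(z)=h_+z^++h_-z^-$, unless $h_-/(h_++h_-)$ is one of the countably many values of the distribution function of $Q+D-\ell U$.

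**Theorem 4 (Discontinuity of relative values).** *Let $D$ be commensurable with $L$, and let $h$ be nondegenerate. There is $K_0=K_0(h,L,P)$, equal to $0$ if $q=1$, such that the following holds for $K>K_0$. Suppose $\hat w:\mathbb R\to\mathbb R$ is lower semicontinuous, bounded below, and satisfies*
$$g+\hat w(x)\ge\min_{0\le y\le L}\{u(x,y)+\mathbb E\hat w(x+y-D)\}. \tag{13}$$
*Then there is $x_0\in\theta+\ell\mathbb Z$ such that*
$$\liminf_{x\uparrow x_0}\hat w(x)\ge\hat w(x_0)+\frac{K-K_0}{q}.$$
*Furthermore, neither $\{v_{\infty,\alpha}\}$ nor $\{v_{t,1}\}$ is equicontinuous.*

*Proof.* Choose units with $\ell=1$ and $L=q$.

*Step 1: the hypotheses of Lemma 5.* Put $\bar f(z)=q^{-1}\sum_{i=0}^{q-1}f(z+i)$. By minimality of $q$, we have $\widehat P(k)\ne1$ for $0<k<q$. Fourier inversion on $\mathbb Z/q\mathbb Z$ therefore gives a real linear combination $p$ of the translates $f(\cdot+i)$ such that
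$$p(z)-\mathbb Ep(z-D)=f(z)-\bar f(z).$$
Let $\kappa_0$ be the Lipschitz constant of $p$, and put $K_0=\kappa_0L$. For $q=1$, take $p=0$.

We claim that $\bar f=F$ on $[s,s+1)$. For $z$ in this interval, let $Y=z+U-Q$, and let $Y'$ be the level obtained from $Y-D$ by the threshold order. An order is placed exactly when $U<Q+D$. Thus
$$Y'=\begin{cases}z+U-(Q+D-q),&Q+D\ge q,\\ z+\big((U-Q-D)\bmod q\big),&Q+D<q.\end{cases}$$
So $Y'$ has the law of $Y$, and $\mathbb Ee(Y-D)=\mathbb E\Gamma(Y')=\mathbb E\Gamma(Y)<\infty$. Lemma 4 gives $F(z)=\mathbb EH(Y)=\mathbb Ef(Y)=\bar f(z)$, as claimed.

By (10), $F(s)=F(s+1)$, so $\theta\in(s,s+1)$. Apply Lemma 5 with $m=F(\theta)$. Then $\varphi=\bar f-m$ is continuous, $1$-periodic, nonnegative, and zero exactly on $\theta+\mathbb Z$. The threshold policy preserves this lattice, so $g=g_0$.

*Step 2: the function $\zeta=\hat w-W$ attains its infimum.* The objective in (13) is lower semicontinuous by Fatou's lemma, so it has a Borel minimizer. Under this stationary policy,
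$$\zeta(x)\ge r(x,y_0)+\mathbb E\zeta(X_1). \tag{14}$$
Choose $\beta>0$ and a compact interval $I$ such that $u(x,y)-g\ge\beta(1+|x|)$ for $x\notin I$. Let $\tau\ge0$ be the hitting time of $I$. Since $\hat w$ is bounded below, (13) implies
$$\mathbb E\sum_{n<\tau}(1+|X_n|)<\infty.$$
By Lemma 4, $|W(x')-W(x)|\le C(1+|x|)(1+|x'-x|)^2$. Hence $\sum_{n<\tau}|W(X_{n+1})-W(X_n)|$ is integrable.

Since $r\ge0$, (14) gives $\zeta(x)\ge\mathbb E\zeta(X_{n\wedge\tau})$. Let $n\to\infty$, using Fatou's lemma for $\hat w$ and dominated convergence for $W$. We obtain $\zeta(x)\ge\mathbb E\zeta(X_\tau)\ge\min_I\zeta$. Thus $\zeta$ has a global minimizer $x_0$.

*Step 3: the jump.* Iterating (14) and using (12),
$$\zeta(x)-\zeta(x_0)\ge(\kappa-\kappa_0)\,\mathbb E\sum_{n\ge0}\sigma(y_n)+\mathbb E\sum_{n\ge0}\varphi(Y_n).$$
Both series therefore converge almost surely. Moreover,
$$Y_n\equiv x-\sum_{k\le n}\sigma(y_k)\pmod 1.$$
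Since $\varphi(Y_n)\to0$, we have $x-\sum_{k\ge0}\sigma(y_k)\in\theta+\mathbb Z$. The total unused capacity is thus at least the fractional part $\{x-\theta\}$, and
$$\zeta(x)\ge\zeta(x_0)+(\kappa-\kappa_0)\{x-\theta\}.$$
Setting $x=x_0$ shows that $x_0\in\theta+\mathbb Z$. Letting $x\uparrow x_0$ gives the asserted jump, because $W$ is continuous.

*Step 4: failure of equicontinuity.* If $\{v_{\infty,\alpha}\}$ were equicontinuous, Theorem 1 would give a continuous solution of (13) bounded below, contradicting Step 3.

If $\{v_{t,1}\}$ were equicontinuous, then by (5) the function $\hat w=\liminf_t(v_{t,1}-tg)$ would be finite, continuous, and bounded below. For fixed $x$, choose horizons realizing the lower limit and such that the optimal first orders converge. Equation (1), equicontinuity, lower semicontinuity of $u$, and Fatou's lemma give (13). This again contradicts Step 3. ∎

*Proof of Theorem 2.* Corollary 1 shows that statement 1 implies statement 2, and Theorem 1 shows that statement 2 implies statement 3. If statement 1 fails, choose a nondegenerate $h$ and $K>K_0$. Then statement 3 fails by Theorem 4. The last two assertions are contained in Corollary 1 and Theorem 4. ∎

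**Remark 1.** For infinite-horizon discounted values, Theorem 2 covers every demand law allowed in Section 2. For finite horizons, we leave one case undecided: $D\in a+(L/q)\mathbb Z$ almost surely, with $a/L$ irrational. This case cannot occur if $\mathbb P(D=0)>0$ or if $D$ is nonconstant and integer-valued.

## 5. Counterexamples

By (3), a jump of the function $w$ in Theorem 1 never exceeds $K$. The first example attains this bound.

**Example 1 (A jump equal to the setup cost).** Let $L=1$, $h(z)=|z|$, $\mathbb P(D=0)=3/4$, and $\mathbb P(D=1)=1/4$. Then $q=1$, $Q=0$, and $F=H$ has the unique minimizer $0$. By Theorem 4, $w$ has a jump of size exactly $K$, for every $K>0$.

The second example shows that no single modulus of continuity, such as a Hölder modulus, serves for all incommensurable demands.

**Example 2 (Arbitrarily poor continuity).** Let $\omega:(0,1]\to(0,\infty)$ be nondecreasing with $\omega(0+)=0$. We construct a model with $L=1$, linear $h$, and any $K\ge6$, in which $w$ is continuous but
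$$\limsup_{\delta\downarrow0}\frac{w(-\delta)-w(0)}{\omega(\delta)}=\infty. \tag{15}$$

*The model.* Put $q_0=1$. Choose $q_{k+1}$ to be a multiple of $q_k$ with
$$q_{k+1}\ge4^{k+1}q_k,\qquad \omega(2/q_{k+1})\le4^{-k}/q_k.$$
Put $\pi_0=1$ and $\pi_{k+1}=2^k/q_{k+1}$, so that $\pi_{k+1}\le\pi_k/2$. Let $\mathbb P(N\ge k)=\pi_k$. Given $N$, let $D$ be uniform on $\{i/q_N:0\le i<q_N\}$. This demand is incommensurable with $1$, so $w$ is continuous.

Put
$$\delta_k=\sum_{j>k}\frac1{q_j}\in\Big[\frac1{q_{k+1}},\frac2{q_{k+1}}\Big],\qquad s=-\delta_0,\qquad\beta=\mathbb E(s+1-D)^+,$$
and let $h(z)=(1-\beta)z^++\beta z^-$. Then $Q=0$, and (10) holds. Since $e=0$ on $[s-1,s+1]$, we have $f=H$ on $[s,s+1]$. Thus, almost everywhere,
$$f'(z)=\mathbb E\big[\mathbf 1_{\{D<s+1\}}(\{z-s\}-\{z-D\})\big].$$

*The function $p$.* Let $m=\int_0^1f$ and $f_k(z)=q_k^{-1}\sum_{i=0}^{q_k-1}f(z+i/q_k)-m$. Averaging the fractional parts gives
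$$q_kf_k'(z)=\mathbb P(N\le k,\,D<s+1)\big(\{q_k(z+\delta_k)\}-\{q_kz\}\big)+\epsilon_k(z),\qquad|\epsilon_k|\le\pi_{k+1}.$$
The probability is at least $1/2$. The difference of fractional parts is at most $q_k\delta_k$, and it equals $q_k\delta_k-1$ on $(-\delta_k,0)$.

Put $b_0=1/\pi_1$ and $b_k=1/\pi_{k+1}-1/\pi_k$ for $k\ge1$. Then $1/2\le b_k\pi_{k+1}\le1$, so
$$b_kf_k'\le2^{1-k}+\frac1{q_k}-\frac{q_{k+1}}{2^{k+2}q_k}\mathbf 1_{(-\delta_k,0)}.$$
The $f_k$ are periodic with mean zero, and $\sum_k(2^{1-k}+1/q_k)<6$. Hence $p=\sum_kb_kf_k$ converges uniformly, satisfies $p(z')-p(z)\le6(z'-z)$ for $z<z'$, and obeys
$$p(-\delta_k)-p(0)\ge\frac{2^{-k-2}}{q_k}-6\delta_k\ge\frac{2^{-k-2}-3\cdot4^{-k}}{q_k}. \tag{16}$$

If $q_k$ divides $j$ and $q_{k+1}$ does not, then $\widehat P(j)=1-\pi_{k+1}$, while $b_0+\dots+b_k=1/\pi_{k+1}$. Comparing Fourier coefficients gives $p-\mathbb Ep(\cdot-D)=f-m$. Lemma 5 therefore applies with $\varphi=0$, and $g=g_0$.

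*Identification of $w$.* By (6) and (12), the continuous function $\zeta=w-W$ satisfies $\zeta(x)\le\mathbb E\zeta(X_n)$ under the threshold policy. For $x\in[s-1,s+1)$, the level $Y_n$ is the representative of $x-S_n$ in $[s,s+1)$. It converges in law to a variable $Y$ uniform on that interval, because $|\widehat P(j)|<1$ for $j\ne0$.

Hence $\zeta\le\mathbb E\zeta(Y-D)$ on $[s-1,s+1]$, so $\zeta$ is constant on the support of $Y-D$. This support contains $[s,s+1]$, since $\mathbb P(D=0)>0$. On this interval, $w(x)=p(x)-(K+c)x+\text{const}$. By (16), for large $k$ the ratio in (15) at $\delta=\delta_k$ is at least $2^{k-2}-3$.

## 6. Continuity of average costs in capacity and demand

We now regard $(L,P)$ as the parameter and write $g(L,P)$ for the optimal average cost. Let $\mathcal W_1(P,P')$ be the minimum of $\mathbb E|D-D'|$ over couplings of $P$ and $P'$.

**Theorem 5 (Sharp Hölder continuity).**

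1. *For fixed costs and $\eta$, there is $C$ such that, for all $(L,P),(L',P')\in\mathcal P_\eta$,*
$$|g(L,P)-g(L',P')|\le C\big(|L-L'|+\mathcal W_1(P,P')\big)^{1/2}.$$
2. *Let $D$ be commensurable with $L$, let $h$ be linear and nondegenerate, and let $K>K_0$. There are $C_1,C_2>0$ such that, for all small $\varepsilon>0$,*
$$C_1\sqrt\varepsilon\le g(L-\varepsilon,P)-g(L,P)\le C_2\sqrt\varepsilon .$$

*Proof.* 1. Put $\varepsilon=|L-L'|+\mathcal W_1(P,P')$. This quantity is bounded on $\mathcal P_\eta$, and we may assume it is positive. Let $v_t,v_t'$ be the undiscounted values of the two models.

Truncating an order to the other capacity does not increase its ordering cost. The functions $h+v_t$ and $h+v_t'$ are $\Lambda(t+1)$-Lipschitz. Hence (1) gives
$$\|v_{t+1}-v_{t+1}'\|_\infty\le\|v_t-v_t'\|_\infty+\Lambda(t+1)\varepsilon.$$
Thus $\|v_t-v_t'\|_\infty\le\Lambda t^2\varepsilon$. By (5),
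$$|g(L,P)-g(L',P')|\le C/t+\Lambda t\varepsilon.$$
Take $t=\lceil\varepsilon^{-1/2}\rceil$.

2. The upper bound follows from statement 1. For the lower bound, choose units with $\ell=1$ and use $r$, $W$, and $\varphi$ from the proof of Theorem 4 for capacity $L$. Since $F$ is piecewise linear with a unique minimizer, $\varphi(z)\ge\beta\operatorname{dist}(z,\theta+\mathbb Z)$ for some $\beta>0$.

Run from $0$ a banded optimal policy for capacity $L-\varepsilon$. It is feasible for capacity $L$, and each of its positive orders has $\sigma(y_n)\ge\varepsilon$. Since $\mathbb EW(X_t)$ is bounded,
$$g(L-\varepsilon,P)-g(L,P)=\lim_{t\to\infty}\frac1t\,\mathbb E\sum_{n<t}r(X_n,y_n). \tag{17}$$

Divide the positive orders into consecutive blocks of $N=\lceil\varepsilon^{-1/2}\rceil\ge4$ orders. If the sum of $\sigma$ over a block is at least $1/2$, then by (12) the block contributes at least $(\kappa-\kappa_0)/2$ to the sum of $r$.

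Otherwise, the $N$ post-order levels of the block, taken modulo $1$, lie on an arc shorter than $1/2$ and are $\varepsilon$-separated. At most $N/4+1\le N/2$ of them lie within $N\varepsilon/8$ of $\theta$. The block then contributes at least $\beta N^2\varepsilon/16\ge\beta/16$.

The expected number of positive orders in $t$ periods is at least $(t\mu+\mathbb EX_t)/L$. Since $r\ge0$, the right side of (17) is at least
$$\frac{\mu}{LN}\min\Big(\frac{\kappa-\kappa_0}2,\frac\beta{16}\Big)\ge C_1\sqrt\varepsilon .\qquad∎$$

In particular, take integer demand, an integer capacity, nondegenerate linear costs, and a large setup cost. Then the left derivative of the optimal average cost with respect to capacity is $-\infty$.

## References

1. S. Chen. The infinite horizon periodic review problem with setup costs and capacity constraints: a partial characterization of the optimal policy. *Oper. Res.* 52 (2004), 409–421.
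2. S. Chen and M. Lambrecht. X–Y band and modified $(s,S)$ policy. *Oper. Res.* 44 (1996), 1013–1019.
3. E. A. Feinberg, P. O. Kasyanov, and D. N. Kraemer. Continuity of parametric optima for possibly discontinuous functions and noncompact decision sets. arXiv:2109.06299.
4. E. A. Feinberg and D. N. Kraemer. Continuity of discounted values and the structure of optimal policies for periodic-review inventory systems with setup costs. *Naval Res. Logist.* 70 (2023), 480–492.
5. E. A. Feinberg and Y. Liang. On the optimality equation for average cost Markov decision processes and its validity for inventory control. arXiv:1609.08252.
6. E. A. Feinberg and Y. Liang. Stochastic setup-cost inventory model with backorders and quasiconvex cost functions. arXiv:1705.06814.
7. G. Gallego and L. B. Toktay. All-or-nothing ordering under a capacity constraint. *Oper. Res.* 52 (2004), 1001–1002.
8. W. T. Huh, G. Janakiraman, and M. Nagarajan. Average cost single-stage inventory models: an analysis using a vanishing discount approach. *Oper. Res.* 59 (2011), 143–155.
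9. G. Hadley and T. M. Whitin. *Analysis of Inventory Systems.* Prentice-Hall, 1963.
10. R. Rossi, Z. Chen, and S. A. Tarim. On the stochastic inventory problem under order capacity constraints. *European J. Oper. Res.* 312 (2024), 541–555.
11. S. Tayur. Computing the optimal policy for capacitated inventory models. *Stochastic Models* 9 (1993), 585–598.
12. G. Tian and J. Zhou. The maximum theorem and the existence of Nash equilibrium of (generalized) games without lower semicontinuities. *J. Math. Anal. Appl.* 166 (1992), 351–364.
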